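# The Number of Pivots in Random Symmetric Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric zero-sum game with $n$ actions is given by a skew-symmetric matrix. Pivoting algorithms solve such a game by changing a tentative support one action at a time. For independent standard Gaussian payoffs, we prove that the symmetric Lemke–Howson algorithm makes $(c+o(1))\,n^{3/2}$ pivots in expectation, with an explicit constant $c\approx0.335$. We then drop independence. Consider any distribution of games with integer payoffs in $[-B,B]$ that is invariant under negating the payoffs across a cut and almost surely yields a unique optimal strategy. We give a randomized principal pivoting algorithm that finds this strategy with $O((n\log nB)^{5/3})$ pivots in expectation. For uniformly random tournament games, $O(n^{3/2})$ pivots suffice. The classical bounds under sign invariance are quadratic.

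**JEL Classification Codes:** C63, C72

## 1 Introduction

In a symmetric zero-sum game, two players choose from the same $n$ actions and the payoff matrix $G$ is skew-symmetric. A randomized strategy $p$ is optimal if no action has positive expected payoff against it, that is, if $Gp\le0$. If the optimal strategy is unique, it can be recovered from its support by solving linear equations. Solving the game thus amounts to finding the support.

Brandl (2017) determined the distribution of this support under two assumptions. A distribution of games is *symmetric* if it is unchanged when all payoffs between a set of actions and its complement are negated. It is *regular* if the optimal strategy is almost surely unique. Under these assumptions the support is uniformly distributed over the $2^{n-1}$ sets of odd size. We ask how long a pivoting algorithm takes to find it. The support has about $n/2$ elements, so one might expect a linear number of pivots.

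Our first result shows that this expectation is wrong for the standard algorithm. If the payoffs above the diagonal are independent standard Gaussians, the symmetric Lemke–Howson algorithm makes
$$(c+o(1))\,n^{3/2}$$
pivots in expectation, where $c\approx0.335$ is given by a one-dimensional integral (Theorem 1). On average, each action enters and leaves the tentative support on the order of $\sqrt n$ times.

Our second result does not require independence. For every symmetric, regular distribution of games with integer payoffs of absolute value at most $B$, a randomized pivoting algorithm finds the exact optimal strategy with $O((n\log nB)^{5/3})$ pivots in expectation. For uniformly random tournament games the bound improves to $O(n^{3/2})$ (Theorem 2). The algorithm penalizes the use of each action and removes the penalties gradually, in random order.

The closest earlier work concerns sign-invariant distributions of linear programs and complementarity problems, of which symmetric distributions of games are the natural analogue. Adler (1983) and Haimovich (1983) obtained linear bounds for parametric paths, but these bounds leave out the work of finding a starting solution. For complete algorithms, Adler and Megiddo (1985), Todd (1986), and Adler, Karp, and Shamir (1987) proved quadratic bounds. Under stronger assumptions, Adler and Megiddo also proved a quadratic lower bound for their lexicographic method. We know of no earlier subquadratic bound for a complete pivoting method under sign invariance. Unlike the quadratic bounds, ours depends on the size of the payoffs.

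Smale (1983) and Megiddo (1986) studied the self-dual simplex method with one dimension of the linear program held fixed. Borgwardt (1987) proved polynomial bounds in a rotation-invariant model. The algorithm of Lemke and Howson (1964) takes exponential time on some bimatrix games (Savani and von Stengel, 2006). Its behavior on random games has been studied experimentally (Codenotti, De Rossi, and Pagan, 2008), but we are not aware of an asymptotic formula for its expected running time. Recent work of Cosson and Massoulié (2026) on random zero-sum games concerns their value.

The proof of Theorem 1 has three parts. Lemma 3 shows that the Lemke–Howson path visits every almost completely labeled vertex. Proposition 1 counts these vertices exactly. As in Brandl's argument, the count separates a condition on a subgame from a condition on the remaining actions. The computation is of Kac–Rice type and leads to truncated Gaussians, which also appear in the replica analysis of Berg and Engel (1998). Lemma 6 justifies the passage to the limit.

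For Theorem 2, Lemma 5 uses the classical sign-counting argument to bound the number of pivots by a sum of angles. Random auxiliary data were previously used to control pivot paths by Kelner and Spielman (2006) and Dadush and Hähnle (2016). The new ingredients are the gradual removal of penalties and the estimate of the angles in Lemma 7.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge3$. A *game* is a skew-symmetric matrix $G\in\mathbb R^{N\times N}$. We write $G_{S,T}$ for the submatrix with rows $S$ and columns $T$, and $G_S=G_{S,S}$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes absolute constants.

For $\sigma\in\{-1,1\}^N$, let $G^\sigma_{ij}=\sigma_i\sigma_jG_{ij}$ and $x_i^\sigma=\sigma_ix_i$. Then $G^\sigma x^\sigma=(Gx)^\sigma$. A distribution of games is *symmetric* if $G^\sigma$ has the same distribution as $G$ for every $\sigma$. It is *regular* if $G$ almost surely has a unique optimal strategy.

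A game is *Gaussian* if its entries above the diagonal are independent standard normal variables. This distribution is invariant under orthogonal changes of basis, so it also defines a Gaussian skew-symmetric operator on any Euclidean space. A *tournament game* has all off-diagonal entries in $\{-1,1\}$.

We use three known facts. The Gaussian distribution is regular (Brandl, 2017). Every tournament game has a unique optimal strategy (Fisher and Ryan, 1992). If $p$ is the unique optimal strategy, then $(Gp)_i<0$ whenever $p_i=0$ (see Brandl, 2017). The following lemma is also implicit in Brandl's work.

**Lemma 1.** *Under a symmetric, regular distribution, almost surely $\dim\ker G_S\le1$ for all $S\subseteq N$.*

*Proof.* Suppose that $V=\ker G_S$, viewed as a subspace of $\mathbb R^N$, has dimension at least two. Choose $x\in V$ at which none of the forms $x_i$ and $(Gx)_i$ vanishes, except those that vanish on all of $V$. Choose $\sigma$ with $\sigma_ix_i\ge0$ for $i\in S$ and $\sigma_i(Gx)_i\le0$ for $i\notin S$. Every $y\in V$ near $x$ satisfies $y^\sigma\ge0$ and $G^\sigma y^\sigma\le0$. Hence $G^\sigma$ has several optimal strategies. For each $\sigma$, this event has probability zero. ∎

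We also need an estimate for Gaussian adjugates. Put $\nu_k=\sqrt{2/k}\,(k/\mathrm e)^{k/2}$.

**Lemma 2.** *Let $Y$ be a Gaussian skew-symmetric operator on a space $H$ of dimension $k\ge1$. Let $f,b_0\in H$ be unit vectors and let $\mu\in H$ be orthogonal to $b_0$. Set*
$$\widetilde Y=Y+\mu b_0^T-b_0\mu^T,\qquad F=\nu_k^{-1}\,\mathbb E\,\big|f^T\operatorname{adj}(\widetilde Y)\,b_0\big|.$$
*Then $F\le C(1+|\mu|/\sqrt k)$. If $k\to\infty$, $|\mu|^2/k\to\tau<\infty$, $f^Tb_0\to0$, and $f^T\mu/\sqrt k\to0$, then $F\to\frac2\pi\sqrt{1+\tau}$.*

*Proof.* In dimension $2l$, a Gaussian skew-symmetric matrix has expected determinant $(2l-1)!!$, because the terms of its Pfaffian are orthonormal. In dimension $2l+1$, its adjugate equals $\Pi\eta\eta^T$, where $\eta$ is a unit null vector, taken with a random sign. By rotation invariance, $\eta$ is uniform and independent of $\Pi$. Taking traces gives $\mathbb E\,\Pi=(2l+1)!!$.

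The case $k=1$ is trivial. Otherwise, let $Y'$ be the compression of $Y$ to $b_0^\perp$ and let $v=\widetilde Yb_0$. Then $v-\mu$ is a standard Gaussian vector in $b_0^\perp$, independent of $Y'$.

If $k$ is even, write $\operatorname{adj}Y'=\Pi\eta\eta^T$. Since $\widetilde Y\eta=-(v^T\eta)b_0$, we have
$$\det\widetilde Y=\Pi(v^T\eta)^2,\qquad \operatorname{adj}(\widetilde Y)b_0=-\Pi(v^T\eta)\,\eta.\tag{1}$$
Therefore
$$\nu_kF=(k-1)!!\;\mathbb E\big[\,|f^T\eta|\,|Z_1+\mu^T\eta|\,\big],\tag{2}$$
where $Z_1$ is standard normal and independent of $\eta$.

If $k\ge3$ is odd, then $b_0-(Y')^{-1}v$ spans the kernel of $\widetilde Y$. Hence
$$\operatorname{adj}(\widetilde Y)b_0=(\det Y')\,b_0-\operatorname{adj}(Y')\,v.$$
Write $f=\beta b_0+\sqrt{1-\beta^2}f'$ with a unit vector $f'\perp b_0$. Apply (1) to $Y'$, with $f'$ in place of $b_0$ and $0$ in place of $\mu$. Since $\operatorname{adj}Y'$ is skew-symmetric, we get
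$$\nu_kF=(k-2)!!\;\mathbb E\Big[\,|Z_1|\,\big|\beta Z_1-\sqrt{1-\beta^2}\,(Z_2+\mu^T\eta)\big|\,\Big].\tag{3}$$
Here $\eta$ is uniform on the unit sphere of $\{b_0,f'\}^\perp$, the $Z_i$ are standard normal, and all three are independent.

By Stirling's formula, $(k-1)!!\sim\sqrt k\,\nu_k$ for even $k$ and $(k-2)!!\sim\nu_k$ for odd $k$. The upper bound now follows from the Cauchy–Schwarz inequality. Under the additional hypotheses, $\mu^T\eta$ converges in distribution to $\mathcal N(0,\tau)$. In (2), $\sqrt k\,f^T\eta$ converges jointly with it to an independent standard normal variable. Fourth moments are bounded, so both (2) and (3) give the stated limit. ∎

## 3 Pivoting in Symmetric Zero-sum Games

### 3.1 The Lemke–Howson algorithm

We use the version for symmetric games; see Savani and von Stengel (2006). Choose $\gamma>0$ such that $\widehat G=G+\gamma\mathbf 1\mathbf 1^T$ has positive entries, and let
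$$P=\{z\in\mathbb R^N: z\ge0,\ \widehat Gz\le\mathbf 1\}.$$
A point $z\in P$ has *label* $i$ if $z_i=0$ or $(\widehat Gz)_i=1$. The points with all labels are the origin and one positive multiple of each optimal strategy.

Call $P$ *nondegenerate* if at most $n$ of its inequalities bind at any point. In that case, the points with labels $1,\dots,n-1$ form disjoint paths and cycles of edges of $P$. The endpoints of the paths are the points with all labels. The algorithm follows the path that starts at the origin, with one pivot per edge. We denote the number of pivots by $\mathrm{LH}(G)$.

Put $m=n-1$, $[m]=\{1,\dots,m\}$, $W=G_{[m]}$, and $g=(G_{in})_{i\in[m]}$.

**Lemma 3.** *Let $G$ be Gaussian. Almost surely, $P$ is nondegenerate and $\mathrm{LH}(G)-1$ is the number of pairs $(A,j)$, with $A\subseteq[m]$ and $j\in[m]\setminus A$, that have the following property. There are $t>0$ and $x\ge0$ with support $A$ such that*
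$$s=t\mathbf 1-g-Wx$$
*vanishes on $A\cup\{j\}$ and is positive elsewhere.*

*Proof.* Suppose that more than $n$ inequalities bind at a point with support $S$. Then the square matrix $(G_{T,S},\mathbf 1)$ is singular for some $T$ with $|T|=|S|+1$. Add an action $\infty$ with $G_{i\infty}=1$ for all $i\in N$. The determinant in question is then a minor of a skew-symmetric matrix whose row set $T$ differs from its column set $S\cup\{\infty\}$.

Such a minor does not vanish on all skew-symmetric matrices. To see this, take a path from a row-only index through all common indices to a column-only index, and match the remaining row-only and column-only indices. Entries $\pm1$ on these edges give a triangular submatrix with nonzero diagonal. After a small perturbation, multiplying on both sides by a diagonal matrix makes all entries $G_{i\infty}$ equal to $1$. Thus the determinant is a nonzero polynomial in $G$, and $P$ is almost surely nondegenerate.

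Since the optimal strategy is unique, there is only one path. We show that there are no cycles. For $z$ with $z_n>0$, put $x=z_{[m]}/z_n$ and $t=(1-\gamma\mathbf 1^Tz)/z_n$. Then $1-(\widehat Gz)_i=z_ns_i$ for $i\in[m]$. If $x^Ts=0$, then $g^Tx=t\mathbf 1^Tx$, and so
$$1-(\widehat Gz)_n=z_nt\,(1+\mathbf 1^Tx).$$
The set of points of $P$ that lack exactly label $n$ is therefore homeomorphic to
$$\Gamma=\{(x,t):t>0,\ x\ge0,\ s\ge0,\ x^Ts=0\}.$$

For two points of $\Gamma$ with the same $t$,
$$x^Ts'+x'^Ts=(x-x')^TW(x-x')=0.$$
Hence each level set of $t$ in $\Gamma$ is convex. A cycle would be a component of $\Gamma$, so it would contain every level set that it meets. If $t$ were constant on the cycle, the cycle would be convex. Otherwise, an intermediate level set would be disconnected. Both are impossible.

Thus the interior vertices of the path are exactly the points of $\Gamma$ at which $n$ inequalities bind. At each of them, exactly one index $j$ satisfies $x_j=s_j=0$. This gives the stated description. ∎

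### 3.2 Damped pivoting

Let $D$ be a diagonal matrix with positive entries $d_i$, which we call *penalties*, and let $q\in\mathbb R^N$. Consider the problem
$$x\ge0,\qquad w=(D-G)x+q\ge0,\qquad x^Tw=0.\tag{4}$$
Since $D-G$ is positive definite, (4) has a unique solution, and this solution depends continuously on $(D,q)$. This regularization is standard; see Cottle, Pang, and Stone (1992).

A *basis* is a set $S\subseteq N$. Its basic solution satisfies the equation in (4) with $w_S=0$ and $x_{N\setminus S}=0$. We record it as the vector $z^S=x+w$ and call $S$ *feasible* if $z^S\ge0$.

A *move* changes one pair $(d_k,q_k)$ along a line segment. Only one row of the linear system changes. By Cramer's rule, each $z_i^S$ is an affine function of the parameter divided by a positive affine function. A feasible basis can therefore be maintained by a ratio test: when $z_i^S$ reaches zero, replace $S$ by $S\mathbin\triangle\{i\}$. This is a *principal pivot*. Each pivot and each move takes $O(n^2)$ arithmetic operations, using rank-one updates of the basis inverse.

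Suppose that the payoffs are integers in $[-B,B]$, where $B\ge1$. Given an integer $J\ge0$, put
$$\varepsilon_j=20n^3B\,2^{-j},\qquad \delta=\min\{\varepsilon_J/2,\ (nB)^{-4n}\}.$$
*Damped pivoting* repeats the following round, with fresh randomness, until it succeeds.

1. Draw a standard Gaussian vector $q$. Set $D=\varepsilon_0I$ and $S=\{i:q_i<0\}$. If $S$ is not feasible, end the round.
2. For $j=0,\dots,J-1$, perform a *halving sweep*: in a new uniformly random order, move each $d_k$ from $\varepsilon_j$ to $\varepsilon_{j+1}$.
3. Perform a *final sweep*: in a new uniformly random order, move each pair $(\varepsilon_J,q_k)$ to $(\delta,\sqrt{\delta/\varepsilon_J}\,q_k)$.
4. If the kernel of $G_S$ for the last basis $S$ is spanned by an optimal strategy of $G$, return that strategy.

At each moment, $z^S$ is an invertible linear image of the initial vector $q$. The vectors $q$ for which two coordinates of some $z^S$ ever vanish together lie in finitely many smooth images of $[0,1]\times\mathbb R^{n-2}$. Hence, almost surely, the ratio test has no ties. Continuity of the solution then shows that each pivot leads to a feasible basis.

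**Lemma 4.** *Suppose that $G$ has integer payoffs in $[-B,B]$, has a unique optimal strategy, and satisfies the conclusion of Lemma 1. Then each round succeeds with probability at least $1/20$.*

*Proof.* Put $M=nB\ge\|G\|$. Let $\hat p$ be the optimal strategy scaled to Euclidean length one, and let $S^*$ be its support. With probability at least $0.4-0.25-0.08>1/20$,
$$\hat p^Tq\le-\tfrac14,\qquad |q|\le2\sqrt n,\qquad \min_i|q_i|\ge\frac1{10n}.$$
Assume that these inequalities hold.

The initial basic solution satisfies $|x|\le|q|/\varepsilon_0$, so $|(Gx)_i|<|q_i|$ for all $i$. We have $\varepsilon_0x_i=(Gx)_i-q_i$ on $S$ and $w_i=q_i-(Gx)_i$ off $S$. Hence the initial basis is feasible.

The product of the nonzero singular values of $G_{S^*}$ is the absolute value of a nonzero coefficient of its characteristic polynomial. It is therefore at least one, and each of these singular values is at least $M^{-n}$. A column of $\operatorname{adj}G_{S^*}$ is a nonzero integer vector of length at most $M^n$ that is proportional to $\hat p$. Hence $\hat p_i\ge M^{-n}$ on $S^*$ and $(G\hat p)_i\le-M^{-n}$ off $S^*$.

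At the end of the round, $D=\delta I$ and $q$ has been multiplied by a positive scalar, which we may ignore. The basic solution for $S^*$ is
$$x=-\delta^{-1}(\hat p^Tq)\,\hat p+y,\qquad |y|\le M^n|q|.$$
Every coordinate of $z^{S^*}$ is thus at least $M^{3n}/4-4\sqrt n\,M^{n+1}>0$. So the last basis is $S^*$. ∎

When counting pivots, we follow the solution of (4) through all sweeps even if step 1 would have ended the round. This can only increase the count.

Fix $G$, the orders of the sweeps, and one move. Before and after the move, $z_i^S$ is a linear form in the initial Gaussian vector. Denote its coefficient vectors by $\omega_i^S$ and $\widetilde\omega_i^S$.

**Lemma 5.** *Under a symmetric distribution, the expected number of pivots in the move is at most*
$$2^{-n}\sum_{S\subseteq N}\sum_{i\in N}\mathbb E\min\left\{1,\frac{|\widetilde\omega_i^S-\omega_i^S|}{|\omega_i^S|}\right\}.$$

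*Proof.* The instances $(G^\sigma,q^\sigma)$ all have the same distribution, and their basic solutions are $(z^S)^\sigma$. Each $z_i^S$ changes sign at most once during the move. Just before it does, $S$ is feasible for exactly one $\sigma$. The total number of pivots in the $2^n$ instances is therefore the number of pairs $(S,i)$ for which $z_i^S$ changes sign.

Given $G$, the probability of a sign change is the angle between $\omega_i^S$ and $\widetilde\omega_i^S$, divided by $\pi$. If the ratio in the statement is $r<1$, this angle is at most $\arcsin r\le\pi r$. ∎

## 4 The Results

### 4.1 Gaussian games

We first express $\mathbb E\,\mathrm{LH}(G)$ in terms of independent variables. Fix $\theta>0$ and draw $n-2$ independent standard normal variables. Let $K$ be the number that exceed $\theta$, and let $y\in\mathbb R^K$ list their excesses over $\theta$. If $K\ge1$ and $|y|^2<K$, define
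$$u=\sqrt{1-|y|^2/K},\qquad \alpha=\frac{\mathbf 1^Ty}{|y|},\qquad T=\frac{K-|y|^2-\theta\mathbf 1^Ty}{\sqrt K}.$$
In $\mathbb R^{K+1}$, let $\hat x=(y/|y|,0)$, $H=\hat x^\perp$, and $h=\mathbf 1-\alpha\hat x$. Let $f\in H$ be the last coordinate vector. For an independent standard Gaussian vector $\xi\in H$, put
$$b=\theta\sqrt{1-u^2}\,h+u\xi,\qquad b_0=\frac b{|b|},\qquad \mu=\frac{|b|}{\alpha}\big(h-(h^Tb_0)b_0\big).\tag{5}$$
With $F$ as in Lemma 2, set
$$\Psi_\theta=\sqrt{2/K}\;\alpha\,u^{-3}\,\mathrm e^{-T^2/(2u^2)}\;\mathbb E_\xi\big[|b|F\big].$$
Set $\Psi_\theta=0$ if $K=0$ or $|y|^2\ge K$.

**Proposition 1.** *For a Gaussian game,*
$$\mathbb E\,\mathrm{LH}(G)=2-2^{-(n-1)}+(n-1)\int_0^\infty\varphi(\theta)\,\mathbb E\,\Psi_\theta\,d\theta.$$

*Proof.* We count the pairs in Lemma 3. There is one pair with $A=\emptyset$ if $\max_i g_i>0$, and none otherwise. These pairs contribute $1-2^{-m}$.

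Fix $(A,j)$ with $|A|=k\ge1$. Let $A'=A\cup\{j\}$, and let $\pi_k$ be the probability that the pair is counted. Given $W$, the linear map $(x,t)\mapsto g_{A'}=t\mathbf 1-W_{A',A}x$ has Jacobian $\mathcal J=|\det(W_{A',A},\mathbf 1)|$. For $i\notin A'$ and fixed $x$, the variables $(Wx+g)_i$ are independent of each other and of $(W_{A'},g_{A'})$, with variance $1+|x|^2$. Put $u=(1+|x|^2)^{-1/2}$ and $\theta=ut$. Changing variables gives
$$\pi_k=\int_{x>0}\int_{t>0}\mathbb E\big[\mathcal J\,\varphi_{k+1}(t\mathbf 1-W_{A',A}x)\big]\,\Phi(\theta)^{m-k-1}\,dt\,dx,\tag{6}$$
where $\varphi_{k+1}$ is the standard Gaussian density on $\mathbb R^{A'}$.

Let $\hat x=x/|x|$, viewed in $\mathbb R^{A'}$, and write $\mathbf 1=\alpha\hat x+h$ with $h\in H=\hat x^\perp$. The vector $b=W_{A'}\hat x$ is standard Gaussian in $H$. It is independent of the compression $Y$ of $W_{A'}$ to $H$. Complete the square in $b$ and use $|h|^2=k+1-\alpha^2$. The expectation in (6) becomes
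$$(2\pi)^{-(k+1)/2}\,u^k\exp\Big(-\frac{\theta^2}2\big(k+1+(\mathbf 1^Tx)^2\big)\Big)\,\mathbb E^*\mathcal J,\tag{7}$$
where under $\mathbb E^*$ the vector $b$ has the distribution in (5), independently of $Y$.

To compute $\mathcal J$, extend $\hat x$ to an orthonormal basis of $\mathbb R^A$. The other basis vectors $v$, together with the coordinate vector $f$ of $j$, form an orthonormal basis of $H$. The columns of the determinant become
$$b,\qquad Yv-(b^Tv)\hat x,\qquad \alpha\hat x+h.$$
Adding multiples of the first and last columns turns each middle column into $\widetilde Yv$, where
$$\widetilde Y=Y+\alpha^{-1}(hb^T-bh^T)=Y+\mu b_0^T-b_0\mu^T.$$
Only the last column now has a component along $\hat x$. Cramer's rule gives $\mathcal J=\alpha|f^T\operatorname{adj}(\widetilde Y)b|$, so
$$\mathbb E^*\mathcal J=\nu_k\,\alpha\,\mathbb E_\xi[|b|F].\tag{8}$$

Finally, substitute $y=\sqrt k\,ux$ and $\theta=ut$. The new domain is $y>0$, $|y|^2<k$, $\theta>0$, and
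$$dx\,dt=k^{-k/2}u^{-k-3}\,dy\,d\theta.$$
Since $|y|^2=k-ku^2$,
$$-\frac{\theta^2}2\big(k+(\mathbf 1^Tx)^2\big)=\frac k2-\frac{T^2}{2u^2}-\frac12\sum_{i\in A}(y_i+\theta)^2.$$
Together with (6)–(8), this gives
$$\pi_k=\int_0^\infty\varphi(\theta)\,\Phi(\theta)^{m-k-1}\int_{y>0}\Psi_\theta\prod_{i\in A}\varphi(y_i+\theta)\,dy\,d\theta.$$
There are $m\binom{m-1}k$ pairs with $|A|=k$. Summing over $k$ proves the claim. ∎

The factor $u^{-3}$ is unbounded, so we need an estimate before taking limits.

**Lemma 6.** *For all $n$ and $\theta>0$, we have $\mathbb E\,\Psi_\theta\le C\sqrt n\,(1+\theta+\theta^{-1/2})$. For fixed $\theta$ and sufficiently small $u_0>0$, the expectation $\mathbb E[\Psi_\theta;\,u<u_0]$ is bounded in $n$.*

*Proof.* We have $1\le\alpha\le\sqrt K$ and $|h|\le\sqrt K$. Moreover, $\alpha|\mu|$ is the area spanned by $h$ and $u\xi$. Lemma 2 therefore gives $\alpha F\le C(\sqrt K+|\xi|)$. Since $|b|\le\theta\sqrt K+u|\xi|$,
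$$\Psi_\theta\le C\sqrt K\,(\theta+u)\,u^{-3}\mathrm e^{-T^2/(2u^2)}.\tag{9}$$
This settles the range $u\ge1/2$.

Let $u_0\le1/2$. Condition on $K=k\ge1$ and on $y/|y|$, which fixes $\alpha$. The density of $r=|y|$ is proportional to $r^{k-1}\exp(-r^2/2-\theta\alpha r)$. Its logarithm has second derivative at least $-5$ for $r\ge\sqrt k/2$. If $r\ge\sqrt{3k}/2$ and $0\le\tau\le1/4$, the average of its values at $r\pm\tau$ is thus at least $\mathrm e^{-5/32}$ times its value at $r$. Hence the density is at most $C$ for $r\ge\sqrt{3k}/2$.

Put $a=\theta\alpha/\sqrt k$ and $v(u)=u-a\sqrt{1-u^2}/u$. Then $T/u=\sqrt k\,v(u)$ and
$$v'(u)\ge1+\frac a{u^2}\ge\max\Big\{\frac a{u^2},\frac{2\sqrt a}u\Big\}.$$
Since $|dr|\le2\sqrt k\,u\,du$, the conditional contribution of $u<u_0$ is at most
$$Ck\int_0^{u_0}\frac{\theta+u}{u^2}\,\mathrm e^{-kv(u)^2/2}\,du\ \le\ C(1+\theta^{-1/2})\,\frac k\alpha\,\Phi\big(\sqrt k\,v(u_0)\big).\tag{10}$$

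Given only $K=k$, the entries of $y$ are independent with a common log-concave density on $(0,\infty)$. Their moments therefore satisfy $m_l\le l!\,m_1^l$. By Chebyshev's inequality, $\mathbf 1^Ty\ge km_1/2$ and $|y|^2\le4km_1^2$ with probability at least $1-10/k$. On this event $\alpha\ge\sqrt k/4$. Thus $\mathbb E[k/\alpha\mid K=k]\le4\sqrt k+10$, which proves the first claim.

For the second claim, choose $u_0$ so small that $v(u_0)\le-1$ whenever $a\ge\theta/4$. Given $K=k$, the expectation of (10) is then at most $C(1+\theta^{-1/2})\big(4\sqrt k\,\Phi(-\sqrt k)+10\big)$, which is bounded in $k$. ∎

The first two moments of an entry of $y$ are
$$m_1(\theta)=\frac{\varphi(\theta)}{1-\Phi(\theta)}-\theta,\qquad m_2(\theta)=1-\theta m_1(\theta).$$

**Theorem 1.** *For a Gaussian game with $n$ actions, $\mathbb E\,\mathrm{LH}(G)=(c+o(1))\,n^{3/2}$, where*
$$c=\frac2\pi\int_0^\infty\varphi(\theta)\sqrt{1-\Phi(\theta)}\;\frac{m_1+\theta(m_2-m_1^2)}{\sqrt{\theta m_1m_2}}\,d\theta\in(0,\infty).$$

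*Proof.* Fix $\theta>0$. For a polynomial $\psi$ with $\psi(0)=0$, integration by parts gives $\mathbb E[(y_1+\theta)\psi(y_1)]=\mathbb E\,\psi'(y_1)$. The choices $\psi(y)=y$ and $\psi(y)=y^2(y+\theta)$ show that $y_1^2+\theta y_1$ has mean $1$ and variance $1+m_2$. Hence $T$ converges in distribution to $T_\infty\sim\mathcal N(0,1+m_2)$.

Put $\bar u=\sqrt{\theta m_1}$ and $\tau=\theta(m_2-m_1^2)/m_1$. The law of large numbers gives the following limits in probability:
$$\frac Kn\to1-\Phi(\theta),\qquad u\to\bar u,\qquad \frac{\alpha^2}K\to\frac{m_1^2}{m_2},\qquad \frac{|h|^2}K\to1-\frac{m_1^2}{m_2}.$$
Also $|\xi|^2/K\to1$ and $h^T\xi/K\to0$, so
$$|b|^2/K\to\bar u^2(1+\tau),\qquad |\mu|^2/K\to\tau.$$
Since $f^Th=1$, both $f^Tb$ and $f^T\mu$ are bounded in probability. Lemma 2 gives $F\to\frac2\pi\sqrt{1+\tau}$. The bounds preceding (9) show that $\alpha|b|F/K$ has bounded second moment in $\xi$, so we may pass to the limit under $\mathbb E_\xi$. Thus $\Psi_\theta/\sqrt n$ converges in distribution to
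$$\frac{2\sqrt2}\pi\sqrt{1-\Phi(\theta)}\;\frac{m_1(1+\tau)}{\bar u^2\sqrt{m_2}}\;\mathrm e^{-T_\infty^2/(2\bar u^2)}.$$

Choose $u_0<\bar u$ as in Lemma 6. By (9), $\Psi_\theta/\sqrt n$ is bounded on $\{u\ge u_0\}$, and the remaining range contributes $o(1)$ to its expectation. Hence the expectations converge as well. Since $\bar u^2+1+m_2=2$, we have $\mathbb E\exp(-T_\infty^2/(2\bar u^2))=\bar u/\sqrt2$. Therefore
$$\frac{\mathbb E\,\Psi_\theta}{\sqrt n}\to\frac2\pi\sqrt{1-\Phi(\theta)}\;\frac{m_1(1+\tau)}{\sqrt{\theta m_1m_2}}.$$
The theorem follows from Proposition 1 by dominated convergence, using Lemma 6. ∎

Numerical integration gives $c\approx0.335$.

### 4.2 Symmetric, regular distributions

The cost of damped pivoting depends on how many small singular values a random subgame has. Define
$$\Lambda_S(\varepsilon)=\varepsilon\operatorname{tr}(\varepsilon I-G_S)^{-1}=\sum_\lambda\frac{\varepsilon^2}{\varepsilon^2+\lambda^2},\qquad \Lambda(\varepsilon)=2^{-n}\sum_{S\subseteq N}\mathbb E\,\Lambda_S(\varepsilon),$$
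where $\lambda$ runs over the singular values of $G_S$.

**Lemma 7.** *Let the distribution be symmetric, and consider a sweep that starts at $D=\varepsilon I$. For a halving sweep, the expected number of pivots is at most each of*
$$n\sum_{l=1}^n\frac{\sqrt{2\min\{\Lambda(\varepsilon),l\}}}{l}\tag{11}$$
*and*
$$n+6n^{3/2}\,\mathbb E\|G\|/\varepsilon.\tag{12}$$
*For the final sweep, it is at most*
$$n+6n^{3/2}+2n\Lambda(\varepsilon)(1+\ln n).\tag{13}$$

*Proof.* By Lemma 5, we may fix $G$ and $S$, bound the relative changes of the vectors $\omega_i=\omega_i^S$, and then average.

Let $R=(D_S-G_S)^{-1}$. Define row vectors $\rho_i=R_{i,S}$ for $i\in S$ and $\rho_i=G_{i,S}R$ for $i\notin S$. Then $z_i^S=-\rho_iq_S$ in the first case and $z_i^S=q_i+\rho_iq_S$ in the second. Skew-symmetry gives $R+R^T=2RD_SR^T=2R^TD_SR$, a form of the Ward identity from random matrix theory. In particular,
$$R_{kk}=\sum_{j\in S}d_jR_{kj}^2=\sum_{j\in S}d_jR_{jk}^2.\tag{14}$$

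Let $U$ be the set of actions not yet moved in this sweep. For $k\in U\cap S$, put $\ell_k=\varepsilon R_{kk}$. By (14), $0<\ell_k\le1$. If $d_k$ decreases by $\Delta<\varepsilon$, the Sherman–Morrison formula gives
$$\widetilde R=R+\beta R_{S,k}R_{k,S},\qquad \widetilde\rho_i=\rho_i+\beta\rho_{ik}R_{k,S},\qquad \beta=\frac{\Delta}{1-\Delta R_{kk}}.\tag{15}$$

We claim that $\sum_{j\in U\cap S}\ell_j$ never increases during the sweep. A move with $k\notin S$ leaves the sum unchanged. A move with $k\in S$ removes the term $\ell_k$. By (14), (15), and the Cauchy–Schwarz inequality, it increases the other terms by a total of
$$\beta\sum_{j\in(U\cap S)\setminus\{k\}}\varepsilon R_{jk}R_{kj}\le\beta R_{kk}(1-\ell_k)\le\ell_k.$$
This proves the claim. Hence, throughout the sweep,
$$\sum_{k\in U\cap S}\ell_k\le\min\{\Lambda_S(\varepsilon),|U|\}.\tag{16}$$
The vectors $\rho_i$ are determined by $U$, and the next action $k$ is uniform in $U$.

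*Halving sweeps.* A move with $k\notin S$ does not change $z^S$. For $k\in S$, we have $\beta\le\varepsilon$, and (14) gives $|R_{k,S}|\le\sqrt{2\ell_k}/\varepsilon$. Thus
$$|\widetilde\omega_i-\omega_i|\le\sqrt{2\ell_k}\,|\rho_{ik}|.\tag{17}$$
We also have $|\omega_i|\ge|\rho_i|$. By (16) and the Cauchy–Schwarz inequality, the relative change of $\omega_i$, averaged over $k\in U$, is at most
$$\frac{\sqrt{2\min\{\Lambda_S(\varepsilon),|U|\}}}{|U|}.$$
Summing over $i$ and over the moves, and applying Jensen's inequality, gives (11).

For (12), note that
$$\Big(\sum_{k\in S\setminus\{i\}}\rho_{ik}^2\Big)^{1/2}\le\frac{2\|G\|}\varepsilon\,|\omega_i|.$$
For $i\in S$, this follows from $d_k\rho_{ik}=(\rho_iG_S)_k$ for $k\ne i$. For $i\notin S$, it follows from $\|R\|\le2/\varepsilon$ and $|\omega_i|\ge1$. The term $i=k$ contributes at most one per move. By (17), the other terms contribute on average at most $2\sqrt2\,n\|G\|/(\varepsilon\sqrt{|U|})$. Summing over the moves gives (12).

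*The final sweep.* Before and after each move, the current $q$ is $\varepsilon^{-1/2}D^{1/2}$ times the initial Gaussian vector. Omitting the common factor $\varepsilon^{-1/2}$, the restriction of $\omega_i$ to $S$ is $\pm\rho_iD_S^{1/2}$. A move with $k\notin S$ affects only $z_k^S$ and contributes at most one. If $k\in S$ and $\ell_k\le1/2$, then $\beta\le2\varepsilon$, and (14) and (15) give
$$|\widetilde\omega_i-\omega_i|\le\beta|\rho_{ik}|\sqrt{R_{kk}}+\sqrt\varepsilon\,|\rho_{ik}|\le3|\omega_{ik}|.$$
For every $k\in U\cap S$, the corresponding term in Lemma 5 is therefore at most $3|\omega_{ik}|/|\omega_i|+2\ell_k$. By (16), these terms contribute an average over $k\in U$ of at most
$$\frac3{\sqrt{|U|}}+\frac{2\Lambda_S(\varepsilon)}{|U|}.$$
Summing over $i$ and over the moves gives (13). ∎

It remains to bound $\Lambda$. Put $L=\log_2(nB)$.

**Lemma 8.**

*(a) For a symmetric, regular distribution with integer payoffs in $[-B,B]$, we have $\Lambda(\varepsilon)\le2+nL/r$ whenever $r\ge1$ and $\varepsilon\le2^{-r}/\sqrt n$.*

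*(b) For uniformly random tournament games, $\Lambda(\varepsilon)\le C(\varepsilon\sqrt n+n^{1/3})$ for all $\varepsilon>0$.*

*Proof.* (a) By Lemma 1, at most one singular value of $G_S$ is zero. As in Lemma 4, the others have product at least one, and each is at most $nB$. Hence at most $nL/r$ of them are smaller than $2^{-r}$. Those of size at least $2^{-r}$ contribute at most $n\varepsilon^24^r\le1$ to $\Lambda_S(\varepsilon)$.

(b) Fix $i\in S$, and let $S'=S\setminus\{i\}$, $v=G_{S',i}$, and $Q=\varepsilon^2(\varepsilon^2I+G_{S'}^TG_{S'})^{-1}$. The Schur complement formula gives
$$\varepsilon\big((\varepsilon I-G_S)^{-1}\big)_{ii}=\frac{\varepsilon^2}{\varepsilon^2+v^TQv}.\tag{18}$$
The eigenvalues of $Q$ lie in $[0,1]$, and $v$ is a vector of independent signs that is independent of $Q$. Given $Q$, the variable $v^TQv$ has mean $\operatorname{tr}Q$ and variance at most $2\operatorname{tr}Q$. Bonami's inequality states that $\mathbb EX^4\le81(\mathbb EX^2)^2$ for every polynomial $X$ of degree at most two in independent signs (O'Donnell, 2014). Thus
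$$\mathbb P\big(v^TQv<\tfrac12\operatorname{tr}Q\ \big|\ Q\big)\le C/(\operatorname{tr}Q)^2.$$

By interlacing, deleting one row and the corresponding column of a Hermitian matrix lowers the number of eigenvalues in any interval by at most one. Apply this to $\sqrt{-1}\,G_S$ and integrate over the superlevel sets of $\lambda\mapsto\varepsilon^2/(\varepsilon^2+\lambda^2)$. This yields $\operatorname{tr}Q=\Lambda_{S'}(\varepsilon)\ge\Lambda_S(\varepsilon)-1$.

Put $a=\varepsilon\sqrt n+n^{1/3}$. The event $\Lambda_S(\varepsilon)\ge a+1$ implies $\operatorname{tr}Q\ge a$ for every $i\in S$. Summing (18) over $i$, we obtain
$$\mathbb E\big[\Lambda_S(\varepsilon);\ \Lambda_S(\varepsilon)\ge a+1\big]\le n\Big(\frac{2\varepsilon^2}a+\frac C{a^2}\Big)\le Ca.$$
This proves (b). ∎

**Theorem 2.** *The parameter $J$ can be chosen as follows.*

*(a) For a choice depending only on $n$ and $B$, and for every symmetric, regular distribution of games with integer payoffs in $[-B,B]$, damped pivoting finds the optimal strategy with an expected number of $O((n\log nB)^{5/3})$ pivots and moves.*

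*(b) For a choice depending only on $n$, damped pivoting finds the optimal strategy of a uniformly random tournament game with an expected number of $O(n^{3/2})$ pivots and moves.*

*The implied constants are absolute.*

*Proof.* Given $G$, the rounds are independent and identically distributed. By Lemmas 1 and 4 and Wald's identity, the expected total cost is at most $20$ times the expected cost of one round. A round has at most $n(J+1)$ moves.

(a) Let $j_0=\lceil\log_2(\varepsilon_0\sqrt n)\rceil=O(L)$, $r_0=\lceil(nL)^{1/3}\rceil$, and $J=j_0+r_0$. By (11), the sweeps with $j\le j_0$ cost $O(n^{3/2}L)$ in total. By (11) and Lemma 8(a), the remaining halving sweeps cost at most
$$Cn\log n\sum_{r=1}^{r_0}\sqrt{nL/r}=O\big(n(nL)^{2/3}\log n\big).$$
Since $\Lambda(\varepsilon_J)=O((nL)^{2/3})$, (13) gives the same bound for the final sweep. As $\log_2n\le L$, all these terms and the number of moves are $O((nL)^{5/3})$.

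(b) The uniform distribution on tournament games is symmetric and regular. Take $B=1$, and let $J=O(\log n)$ be the least index with $\varepsilon_J\le n^{-1/6}$.

We use the standard bound $\mathbb E\|G\|=O(\sqrt n)$ (Vershynin, 2018, Section 4.4, applied to the two triangular parts of $G$). By (12), the sweeps with $\varepsilon_j\ge\sqrt n$ cost $O(n^{3/2})$ in total.

In the remaining halving sweeps, Lemma 8(b) gives $\Lambda(\varepsilon_j)\le C\varepsilon_j\sqrt n$. Using $\min\{\Lambda,l\}\le\sqrt{\Lambda l}$ in (11), each of them costs at most $Cn^{3/2}(\varepsilon_j/\sqrt n)^{1/4}$. These terms form a geometric series with sum $O(n^{3/2})$. Finally, $\Lambda(\varepsilon_J)=O(n^{1/3})$, so the final sweep costs $O(n^{3/2})$ by (13). ∎

We close with two remarks on the assumptions. Theorem 2(a) needs very little randomness in the game. It applies to $G^\sigma$ for any fixed tournament game $G$ and a uniformly random $\sigma$. Its pivots are performed on the regularized problem (4), and integrality enters through Lemmas 4 and 8(a). We do not know whether a subquadratic bound holds for symmetric, regular distributions with arbitrary real payoffs.

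Theorem 1 relies on rotation invariance and is proved only for Gaussian payoffs. Whether the Lemke–Howson algorithm has the same asymptotic cost for other distributions of independent payoffs remains open.
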